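# Sharp and Minimax Guarantees for the Generator-Free Probabilities of the Flexible EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible EM algorithm (F-EM) of Roizman, Jonckheere and Pascal clusters elliptical data using membership probabilities whose formula does not involve the density generator. We determine how far these are from the true conditional probabilities. For arbitrary cluster-dependent generators and scales, the worst-case error has the same order as an explicit one-dimensional Hellinger modulus. For compound-Gaussian data in dimension $m$, with a scale independent of the label, the mean squared error is $O(1/m)$ without any separation or moment condition. No generator-free rule does better, even in the leading constant. Finally, we let the cluster parameters be unknown and give each of $n$ observations its own unknown scale. The maximizer of the truncated F-EM likelihood then recovers the true probabilities at the minimax rate $1/m+m^2/n$, up to a logarithm, even for heavily overlapping clusters.

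## 1 Introduction

Model-based clustering attaches to each observation its probability of belonging to each cluster. Computing these probabilities normally requires the densities of the clusters, which are rarely known for noisy or heavy-tailed data. Roizman, Jonckheere and Pascal (2019), hereafter RJP, address this by giving every observation its own elliptical generator and its own scale. Their central result (RJP, Proposition 4) assumes that the generator does not depend on the cluster. It states that, once the scales are replaced by their maximum likelihood estimates, the E-step becomes

$$
\widehat p_k(x)=\frac{\pi_k|\Sigma_k|^{-1/2}q_k(x)^{-m/2}}{\sum_{j=1}^K\pi_j|\Sigma_j|^{-1/2}q_j(x)^{-m/2}},\qquad q_k(x)=(x-\mu_k)^T\Sigma_k^{-1}(x-\mu_k),\tag{1}
$$

whatever the generator. This leaves three questions open.

- Formula (1) comes from fitting $K$ scales to a single observation. Is it close to the true conditional probability, and could another generator-free formula be closer?
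- What happens when the generator depends on the cluster? RJP (Proposition 5) treat Student laws with degrees of freedom proportional to $m$, and only for the plug-in probabilities.
- Does maximizing the F-EM likelihood recover the clusters when they overlap?

The cancellation behind (1) goes back to Tyler (1987) and Ollila and Tyler (2012). Houdouin et al. (2022) use it for supervised classification. The closest later result is due to Houdouin, Jonckheere and Pascal (2023), who derive the same decision rule for cluster-dependent generators under the improper prior $d\tau/\tau$ on the scale. That derivation does not quantify the error under a proper distribution of the data. Earlier, El Karoui and Kösters (2011, Section 4.2.3) used a large-dimension approximation to suggest a generator-free rule for two elliptical classes with a common scatter matrix.

Another line of work estimates the generator. Teng et al. (2026) and Feng and Zhuang (2026) do so for clusters that share one generator and one scatter matrix. Coretto and Hennig (2023) fix a bounded generator and prove that the constrained maximum likelihood estimator converges to its population version, which they relate to the true clusters when these are well separated. None of these results covers F-EM.

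We answer the three questions as follows.

1. If the clusters share a radial law, the error of (1) is bounded by a one-dimensional Fisher information, uniformly in all cluster parameters. The bound is $O(1/m)$ for every compound-Gaussian law (Proposition 1).
2. For arbitrary generators and scales, we find the exact order of the worst-case error. This gives a necessary and sufficient condition for (1) to be uniformly accurate (Proposition 2).
3. Over compound-Gaussian laws, (1) is asymptotically minimax with the exact constant, at every configuration of the clusters (Proposition 3).
4. With estimated parameters and arbitrary label-independent scales, the error is $1/m+m^2/n$ up to a logarithm, and no procedure has a better rate (Propositions 4 and 5).

To our knowledge these are the first guarantees comparing the F-EM probabilities with the true ones. Section 2 states them, Section 3 evaluates them for standard families, and Section 4 discusses their limits. The proofs are in the Appendix.

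## 2 Model and Theoretical Guarantees

Let $m,K\ge2$ and $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$, with positive weights. Rescaling $\Sigma_k$ does not change (1), so **we normalize $|\Sigma_k|=1$ throughout**. The label $Z$ has law $\pi$. Given $Z=k$,

$$
x=\mu_k+\sqrt{\tau_kQ_k}\,\Sigma_k^{1/2}U,
$$

where $U$ is uniform on the unit sphere and independent of $\tau_kQ_k$, and the modular variate $Q_k>0$ has a density. The scale $\tau_k>0$ may be deterministic or random. Until Section 2.4 we consider one observation at a time, so the scales and generators may change from one observation to the next.

Put $t_k(x)=\frac m2\log q_k(x)$, and let $\omega$ be the volume of the unit ball. The set $\{t_k\le t\}$ has volume $\omega e^t$. Hence, for $u\ge0$,

$$
\int_{\mathbb R^m}\omega^{-1}e^{-t_k}u(t_k)\,dx=\int_{\mathbb R}u(t)\,dt.\tag{2}
$$

We call the density $h_k$ of $\frac m2\log(\tau_kQ_k)$ the *radial law* of cluster $k$. By (2), the cluster densities, the mixture density and the true conditional probabilities are

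$$
f_k=\omega^{-1}e^{-t_k}h_k(t_k),\qquad f=\sum_k\pi_kf_k,\qquad p_k=\pi_kf_k/f.
$$

Changing $\tau_k$ translates $h_k$. Maximizing over $\tau_k$ therefore replaces $h_k(t_k)$ by $\sup h_k$, which cancels when the generator is common. This is how (1) arises, and our aim is to measure what the replacement costs.

Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance, and take square roots of vectors coordinatewise. The error of the E-step is

$$
\mathcal E=\int\big\|\sqrt{\widehat p}-\sqrt p\,\big\|^2f\,dx.
$$

Since $\|\widehat p-p\|_1\le2\|\sqrt{\widehat p}-\sqrt p\|$, the misclassification probability of $\arg\max_k\widehat p_k$ exceeds the Bayes risk by at most $2\sqrt{\mathcal E}$.

### 2.1 The E-step: Accuracy of the Conditional Probabilities

Let $J(h)=4\|(\sqrt h)'\|_2^2$ be the Fisher information of $h$, taken to be infinite if $\sqrt h$ is not locally absolutely continuous. Put

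$$
\kappa=(2+\log K)^2+2.
$$

The data are *compound Gaussian with scale law $F$* if $x=\mu_Z+\sqrt\tau\,\Sigma_Z^{1/2}G$, where $Z$, $\tau\sim F$ and $G\sim\mathcal N(0,I_m)$ are independent.

**Proposition 1.** *If $h_1=\dots=h_K=h$, then for every $\theta$,*

$$
\mathcal E\le\frac\kappa2J(h).
$$

*In particular, $\mathcal E\le\kappa/m$ for compound-Gaussian data with any scale law.*

*Proof.* The proof is in Appendix A.1.

**Remark 1.** Two clusters compete for a point only when $t_j-t_k$ is of order one. A compound-Gaussian radial law varies on a scale of at least $\sqrt m$. The omitted factors $h(t_k)$ are therefore nearly equal wherever they matter.

### 2.2 A Different Radial Law in Each Class

For arbitrary radial laws, define

$$
\Delta=\max_{j\ne k}\ \sup_{|s|\le1}H\big(h_j,\,h_k(\cdot+s)\big).
$$

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all $m,K\ge2$, all weights and all radial laws,*

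$$
c\,\big(\min_k\pi_k\big)\,\Delta^2\ \le\ \sup_{(\mu_k,\Sigma_k)_{k\le K}}\mathcal E\ \le\ 16(1+\kappa)\,\Delta^2.
$$

*Proof.* The proof is in Appendix A.2.

**Remark 2.**

- The result covers every generator and every scale allowed by RJP. It requires no smoothness, monotonicity or moments.
- Fix $K$ and keep the weights bounded below. Along any sequence of models, (1) is asymptotically exact, uniformly in the centers and scatter matrices, *if and only if* $\Delta\to0$.
- In particular, a uniform guarantee requires the radial laws to nearly agree. As $|\Sigma_k|=1$, this includes agreement of the cluster volumes. For this reason the scale is independent of the label in Sections 2.3 and 2.4.

### 2.3 High-Dimensional Regime and Minimaxity

Let $f_F$ and $p^F$ be the density and the conditional probabilities of compound-Gaussian data with scale law $F$. We write $f_\tau$ and $p^\tau$ when $F$ is the point mass at $\tau$. Thus $f_\tau=\sum_k\pi_kN_k^\tau$, where $N_k^\tau$ is the density of $\mathcal N(\mu_k,\tau\Sigma_k)$.

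A *generator-free rule* is a measurable map $a$ from $\mathbb R^m$ to the probability simplex. It may depend on $\theta$ in any way, but not on $F$. Its risk is

$$
R(a,F)=\int\|a-p^F\|^2f_F\,dx.
$$

With $y_k=q_k/(2\tau)$ and $\bar y=\sum_kp_k^\tau y_k$, define

$$
V(\theta,\tau)=\int\sum_k(p_k^\tau)^2(y_k-\bar y)^2f_\tau\,dx,\qquad V^*(\theta)=\sup_{\tau>0}V(\theta,\tau).
$$

**Proposition 3.** *Fix $K$ and $\gamma>0$. As $m\to\infty$, uniformly over all $\theta$ with weights at least $\gamma$,*

$$
\sup_FR(\widehat p,F)=\frac{2V^*(\theta)+o(1)}m
\qquad\text{and}\qquad
\inf_a\sup_FR(a,F)=\frac{2V^*(\theta)+o(1)}m.
$$

*Proof.* The proof is in Appendix A.4.

### 2.4 Parameter Estimation with Unknown Scales

Fix $\gamma>0$ and $L\ge3$. Let $\Theta$ be the set of parameters with $\pi_k\ge\gamma$, $\|\mu_k\|\le L$, $|\Sigma_k|=1$, and all eigenvalues of $\Sigma_k$ in $[1/L,L]$. We call $\theta$ *separated at scale $\tau$* if $H(N_j^\tau,N_k^\tau)\ge\gamma$ for all $j\ne k$.

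**Model (M).** The observations $x_i\sim f_{\tau_i}$, $i\le n$, are independent. The parameter $\theta\in\Theta$ and the scales $\tau_1,\dots,\tau_n\in[1/L,L]$ are unknown. The parameter is separated at a median $\bar\tau$ of the scales.

The F-EM likelihood is infinite when a center equals an observation, and RJP truncate small estimated scales in their implementation. We use the level $q_0=1/(Ln^2)$ and set

$$
\ell(\theta')=\sum_{i=1}^n\log\sum_{k=1}^K\pi_k'\max\{q_k'(x_i),q_0\}^{-m/2}.
$$

Primes mark quantities computed from $\theta'$. Let $\widetilde p^{\,\theta'}$ be formula (1) at $\theta'$, with the same truncation. For estimated probability vectors $a_1,\dots,a_n$, the loss is

$$
\mathcal L(a)=\min_\sigma\frac1n\sum_{i=1}^n\big\|\sqrt{\sigma a_i}-\sqrt{p^{\tau_i}(x_i)}\,\big\|^2,
$$

where $\sigma$ ranges over relabelings of the clusters. The benchmark is thus an oracle that knows $\theta$ and all $n$ scales. We write $\mathcal L(\theta')$ when $a_i=\widetilde p^{\,\theta'}(x_i)$.

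**Proposition 4.** *There is $C=C(K,\gamma)$ such that, in model (M), every estimator $\widehat\theta$ with values in $\Theta$ satisfies*

$$
\mathbb E\,\mathcal L(\widehat\theta)\le C\left(\frac1m+\frac{m^2\log(nL)}n+\frac{\mathbb E\big(\ell(\theta)-\ell(\widehat\theta)\big)_+}n\right).
$$

*The last term vanishes if $\widehat\theta$ maximizes $\ell$ over the compact set $\Theta$.*

*Proof.* The proof is in Appendices A.5 and A.6.

**Proposition 5.** *Let $K=2$ and $\gamma\le1/4$. There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$ and $n\ge m^2$, every procedure $a=a(x_1,\dots,x_n)$ satisfies*

$$
\sup_{\mathrm{(M)}}\mathbb E\,\mathcal L(a)\ge c\left(\frac1m+\frac{m^2}n\right).
$$

*Proof.* The proof is in Appendix A.7.

**Remark 3.**

- The constant $\gamma$ may be arbitrarily small. The clusters may overlap almost entirely, and may even share a center.
- Given the data, $Z_i$ has law $p^{\tau_i}(x_i)$. Hence the expected proportion of misclustered points exceeds that of the oracle by at most $2(\mathbb E\mathcal L(\widehat\theta))^{1/2}$.
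- Random scales independent of the labels are covered by conditioning on them. Since $L$ enters through its logarithm, it may be polynomial in $n$, which accommodates the scales of Student or Cauchy samples.

## 3 Examples

**A common generator.** The logarithm of a Gamma variable of shape $a$ has Fisher information $a$. The logarithm of a ratio of independent Gamma variables of shapes $a$ and $b$ has Fisher information $ab/(a+b+1)$. Proposition 1 therefore gives the following bounds, for all weights, centers and scatter matrices.

| Distribution | $J(h)$ | Bound on $\mathcal E$ |
|---|---|---|
| Gaussian | $2/m$ | $\kappa/m$ |
| Student, $\nu>0$ degrees of freedom | $\dfrac{2\nu}{m(m+\nu+2)}$ | $\dfrac{\kappa\nu}{m(m+\nu+2)}$ |
| Generalized Gaussian, generator $e^{-t^\beta/2}$ | $2\beta/m$ | $\kappa\beta/m$ |

Heavy tails thus improve the guarantee: for fixed $\nu$ the error is $O(m^{-2})$.

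**Cluster-dependent generators.** Suppose that the scale $\tau$ is random and independent of the label and of the $Q_k$, and that $\log\tau$ has Fisher information $I$. Translating $\log\tau$ by $s$ moves its law by at most $|s|\sqrt I/2$ in Hellinger distance. Joint convexity of $H^2$ then gives

$$
\Delta\le\sqrt I\,\Big(\frac1m+\max_k\big\|\log(Q_k/m)\big\|_{L^2}\Big).
$$

For Student clusters with different degrees of freedom $\nu_k\asymp m$ and bounded $I$, Proposition 2 yields $\mathcal E=O(1/m)$. Formula (1) needs no correction factor in this setting.

**Unequal volumes.** For Gaussian clusters with fixed scales $\tau_1\ne\tau_2$, we have $\Delta\to\sqrt2$ as $m\to\infty$. The worst-case error stays bounded away from zero, although the generator is common.

**Two balanced clusters.** Here the integrand of $V$ is $2(p_1p_2\log(p_1/p_2))^2$, so $2V^*<0.21$. If $\Sigma_1=\Sigma_2$ and $\mu_1\ne\mu_2$, then $V^*$ is a positive absolute constant. The order $1/m$ in Proposition 1 is therefore attained.

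## 4 Concluding Remarks

The F-EM probabilities are uniformly accurate exactly when the radial laws nearly agree and are nearly invariant under unit shifts. For compound-Gaussian data they are, to first order, the best generator-free probabilities in the minimax sense. The F-EM likelihood also attains the minimax rate up to a logarithm, although the number of nuisance parameters grows with the sample.

Two limitations remain. Proposition 4 applies to any output in $\Theta$ whose likelihood is nearly that of the true parameter, but we do not prove that the F-EM iterations reach such a point from a given initialization. In addition, its constant comes from a compactness argument and is not explicit in $K$ and $\gamma$.

## A Proofs

### A.1 Proof of Proposition 1

Put $S=\omega^{-1}\sum_k\pi_ke^{-t_k}$ and $\psi_k=\sqrt{h_k}$. Then $S\widehat p_k=\pi_k\omega^{-1}e^{-t_k}$ and $\pi_kf_k=S\widehat p_k\psi_k(t_k)^2$. With $M_r=\sum_k\widehat p_k\psi_k(t_k)^r$, we have $f=SM_2$ and

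$$
f\,\|\sqrt{\widehat p}-\sqrt p\|^2=2S\sqrt{M_2}\,\big(\sqrt{M_2}-M_1\big).
$$

Let $\operatorname{Var}_{\widehat p}$ denote the variance over the index $k$ drawn from $\widehat p(x)$. Since $0\le M_1\le\sqrt{M_2}$,

$$
\int S\operatorname{Var}_{\widehat p}\big(\psi_k(t_k)\big)\le\mathcal E\le2\int S\operatorname{Var}_{\widehat p}\big(\psi_k(t_k)\big).\tag{3}
$$

We claim that every locally absolutely continuous $\psi$ satisfies

$$
\int S\operatorname{Var}_{\widehat p}\big(\psi(t_k)\big)\le\kappa\|\psi'\|_2^2.\tag{4}
$$

The variance equals $\sum_j\widehat p_j\sum_{k:\,t_k>t_j}\widehat p_k(\psi(t_k)-\psi(t_j))^2$. Fix $j$ and put $D_k=t_k-t_j$. By Cauchy–Schwarz, the inner sum is at most

$$
\int_0^\infty\psi'(t_j+s)^2\sum_k\widehat p_kD_k\mathbf 1\{D_k>s\}\,ds.
$$

Let $E,E'$ be independent standard exponential variables, and put $B_j=\log(1/\pi_j)+E$. Since $\widehat p_k\le\pi_ke^{-D_k}/\pi_j$,

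$$
\sum_k\widehat p_k\mathbf 1\{D_k>s\}\le\min(1,e^{-s}/\pi_j)=\mathbb P(B_j>s).
$$

By stochastic domination, $\sum_k\widehat p_kD_k\mathbf 1\{D_k>s\}\le\mathbb E[B_j\mathbf 1\{B_j>s\}]$ for $s\geq 0$. This bound does not depend on $x$, and its integral over $s>0$ is $\mathbb EB_j^2$. Multiplying by $S\widehat p_j$ and using (2), we bound the left side of (4) by $\|\psi'\|_2^2\sum_j\pi_j\mathbb EB_j^2$.

Finally, $\sum_j\pi_j\mathbf 1\{\log(1/\pi_j)>s\}\le Ke^{-s}$. A second stochastic domination gives

$$
\sum_j\pi_j\mathbb EB_j^2\le\mathbb E(\log K+E+E')^2=\kappa,
$$

which proves (4).

Taking $\psi=\sqrt h$ in (3) and (4) proves the first assertion. For compound-Gaussian data, $h$ is the law of $\frac m2\log\chi_m^2+\frac m2\log\tau$. The first summand has Fisher information $2/m$, and adding an independent variable cannot increase it. ∎

### A.2 Proof of Proposition 2

*Upper bound.* For all $k$ and $|s|\le1$ we have $\|\psi_1(\cdot+s)-\psi_k\|_2\le2\Delta$; when $k=1$, compare both functions with $\psi_2$. Put $\psi(t)=\int_0^1\psi_1(t+s)\,ds$. Then $\|\psi_k-\psi\|_2\le2\Delta$ and $\|\psi'\|_2=\|\psi_1(\cdot+1)-\psi_1\|_2\le2\Delta$. Moreover,

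$$
\operatorname{Var}_{\widehat p}\big(\psi_k(t_k)\big)\le2\sum_k\widehat p_k(\psi_k-\psi)^2(t_k)+2\operatorname{Var}_{\widehat p}\big(\psi(t_k)\big).
$$

By (2), (3) and (4), $\mathcal E\le16(1+\kappa)\Delta^2$.

*Lower bound.* Fix $j\ne k$ and put $u(s)=\|\psi_j-\psi_k(\cdot+s)\|_2$. Take

$$
\mu_j=\mu_k=0,\qquad\Sigma_j=I_m,\qquad\Sigma_k^{-1}=\operatorname{diag}(b,1/b,1,\dots,1),
$$

with $b>1$ to be chosen. Then $t_k=t_j+D$, where $D=\frac m2\log(U^T\Sigma_k^{-1}U)$ and $U=x/\|x\|$. The image of $\omega^{-1}e^{-t_j}dx$ under $(t_j,U)$ is the product of Lebesgue measure and the uniform law.

Keep only the pair $(j,k)$ in the variance in (3), and send the other centers to infinity. Fatou's lemma gives

$$
\sup\mathcal E\ge\mathbb E\left[\frac{\pi_j\pi_ke^{-D}}{\pi_j+\pi_ke^{-D}}\,u(D)^2\right]\ge\frac{\min_l\pi_l}{2e^3}\,\mathbb E\big[u(D)^2\mathbf 1\{|D|\le3\}\big].\tag{5}
$$

We now bound the density of $D$ from below on $[-3,3]$, uniformly in $m$. Write $D=\frac m2\log(1+W\zeta)$ with $W=U_1^2+U_2^2$. The variable $\zeta$ is independent of $W$ and has the arcsine law on $(1/b-1,b-1)$, whose density is at least $1/(2b)$. With $w_0=1-e^{-8/m}$,

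$$
\mathbb E(mW)=2,\qquad\mathbb P(W\ge w_0)=(1-w_0)^{(m-2)/2}\ge e^{-4}.
$$

Over $m\ge2$, the ratio $(1-e^{-6/m})/w_0$ is bounded by a constant smaller than $1$, and $(e^{6/m}-1)/w_0$ is bounded. So there is an absolute $b$ such that $(e^{2s/m}-1)/W\in(1/b-1,b-1)$ whenever $|s|\le3$ and $W\ge w_0$. By a change of variables and Cauchy–Schwarz, the density of $D$ on $[-3,3]$ is at least

$$
\frac{e^{-3}}b\,\mathbb E\frac{\mathbf 1\{W\ge w_0\}}{mW}\ge\frac{e^{-11}}{2b}.
$$

Hence (5) gives $\sup\mathcal E\ge c\,(\min_l\pi_l)\int_{-3}^3u^2$.

The triangle inequality and translation invariance give $u(s)\le u(a)+u(a')+u(s-a+a')$. Let $|s|\le1$, and average over independent $a,a'$ uniform on $[-1,1]$. Each of the three arguments has density at most $1/2$ and lies in $[-3,3]$, so $u(s)^2\le\frac92\int_{-3}^3u^2$. Maximizing over $s$, $j$ and $k$ finishes the proof. ∎

### A.3 Gaussian Preliminaries

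From now on all weights are at least $\gamma$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $K$ and $\gamma$. Along sequences, the dimension may vary.

**Quadratics.** Let $G$ be standard Gaussian, with density $\varphi$. A *quadratic* is a polynomial of degree at most two, and its norms are taken in $L^r(\varphi)$. In every dimension, a nonzero quadratic satisfies

$$
\mathbb P\big(|P(G)|\le s\|P\|_2\big)\le C\sqrt s\qquad(s>0)\tag{6}
$$

with an absolute constant (Carbery and Wright, 2001, Theorem 8). Thus a sequence of quadratics that is bounded in probability is bounded in $L^2$, and one that tends to zero in probability does so in $L^2$.

Hypercontractivity gives $\|P\|_r\le(r-1)\|P\|_2$ for $r\ge2$ (Janson, 1997, Chapter 5). Expanding the exponential, we obtain

$$
\|e^P-1\|_2\le C\|P\|_2\qquad\text{whenever }\|P\|_2\le c.\tag{7}
$$

**Near and remote components.** Let $N$ be a sequence of Gaussian densities and put $\Lambda=\log(\varphi/N)$, so that $\mathbb Ee^{-\Lambda}=1$. Along a subsequence, one of two cases holds.

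- $N$ is *remote*: $\int\sqrt{N\varphi}=\mathbb Ee^{-\Lambda/2}\to0$. Then $\Lambda(G)\to+\infty$ in probability.
- $N$ is *near*: $\mathbb Ee^{-\Lambda/2}\ge a$ for some $a>0$. Then $\Lambda$ is bounded in $L^2$.

To check the last claim, note that $\mathbb E[e^{-\Lambda/2}\mathbf 1\{|\Lambda|>M\}]\le2e^{-M/2}$. By Cauchy–Schwarz, $\mathbb P(|\Lambda|\le M)\ge a^2/4$ for a large fixed $M$, and (6) applies.

If moreover $\operatorname{Var}\Lambda\to0$, then (7) and $\mathbb Ee^{-\Lambda}=1$ give $\mathbb E\Lambda\to0$. In that case $\|\Lambda\|_2\to0$ and $H(N,\varphi)\to0$.

We also use the explicit Gaussian affinity. It has the form

$$
\int\sqrt{\mathcal N(\mu,\tau\Sigma)\,\mathcal N(\mu',\tau\Sigma')}=\alpha e^{-\beta/\tau},\tag{8}
$$

where $\alpha\in(0,1]$ and $\beta\ge0$ do not depend on $\tau$.

**An expansion of the F-EM weights.** Dividing $x$ and the centers by $\sqrt\tau$ leaves (1) unchanged and reduces any scale to $\tau=1$. Let then $x\sim f=\sum_k\pi_kN_k$, and put

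$$
q_*=\min_kq_k,\qquad y_k=\frac{q_k-q_*}2,\qquad\xi=\frac{q_*}m-1,\qquad\eta=\xi^2+\frac1m.
$$

This common shift of the $y_k$ does not affect $V$. Where $q_k=q_*$ we have $f\le N_k$. So $\mathbb P(q_*\in B)\le K\,\mathbb P(\chi_m^2\in B)$ for every Borel set $B$. Consequently

$$
\|\xi\|_8\le C/\sqrt m,\qquad\mathbb P(|\xi|>m^{-1/4})\le C/m^2.
$$

Let $w(y)=(1+2y/q_*)^{-m/2}$, so that $\widehat p_k\propto\pi_kw(y_k)$. Assume that $m$ is large and $|\xi|\le m^{-1/4}$. For $|y|\le m^{1/4}$,

$$
\log w(y)=-y+\xi y+O(\xi^2|y|+y^2/m).
$$

For $y>m^{1/4}$, both $w(y)\le w(m^{1/4})$ and $e^{-y}(1+y)$ are $O(1/m)$. Hence

$$
w(y)=e^{-y}(1+\xi y)+O\big(\eta\,[1+(1+y^2)e^{-y}]\big)\qquad(y\ge-m^{1/4}).\tag{9}
$$

The sum $A=\sum_k\pi_ke^{-y_k}$ lies in $[\gamma,1]$, and $0\le p_ky_k\le\bar y\le1/\gamma$. Therefore

$$
\sum_k\pi_kw(y_k)=A\big(1+\xi\bar y+O(\eta)\big),\qquad\widehat p_k-p_k=\xi\,p_k(y_k-\bar y)+O(\eta).\tag{10}
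$$

### A.4 Proof of Proposition 3

*Step 1: the risk at a fixed scale.* Put $v=\sum_kp_k^2(y_k-\bar y)^2$, which is bounded. By (10),

$$
mR(\widehat p,1)=\mathbb E[m\xi^2v]+O(m^{-1/2}).
$$

We show that, along any sequence of parameters with $m\to\infty$ and $\tau\to1$,

$$
\mathbb E[m\xi^2v]-2V(\theta,1)\to0,\qquad V(\theta,\tau)-V(\theta,1)\to0.\tag{11}
$$

It suffices to argue conditionally on $Z=k$ and along subsequences. After a volume-preserving affine map, $N_k=\varphi$, and we may assume that each $N_j$ is near or remote. At scale $\tau$ we have $x=\sqrt\tau G$, and $y_j-y_k$ equals

$$
\Lambda_j^\tau(G)=G^TM_jG+\tau^{-1/2}b_j^TG+\tau^{-1}c_j,
$$

where $M_j=\frac12(\Sigma_j^{-1}-I_m)$, $b_j=-\Sigma_j^{-1}\mu_j$ and $c_j=\frac12\mu_j^T\Sigma_j^{-1}\mu_j$. The integrand of $V(\theta,\tau)$ is $\Psi(\pi,\Lambda^\tau)$ for a fixed function $\Psi$. This function is bounded and continuous for weights at least $\gamma$ and $\Lambda\in(-\infty,+\infty]^K$ with $\Lambda_k=0$.

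If $N_j$ is remote, (8) shows that $\Lambda_j^\tau(G)$ also tends to $+\infty$ in probability.

If $N_j$ is near, the mean $\operatorname{tr}M_j+c_j$ and the variance $2\|M_j\|_F^2+\|b_j\|^2$ of $\Lambda_j^1$ are bounded. We have $c_j\ge0$, and $\operatorname{tr}M_j\ge0$ because $|\Sigma_j|=1$. So each of the three homogeneous parts of $\Lambda_j^1$ is bounded in $L^2$. Put $G^\circ=\sqrt m\,G/\|G\|$. It follows that both $\Lambda_j^1(G)$ and $\Lambda_j^\tau(G)$ equal $\Lambda_j^1(G^\circ)+o_{\mathbb P}(1)$.

Let $v^\circ$ be $\Psi$ evaluated at $\Lambda_j^1(G^\circ)$ for near components and at $+\infty$ for remote ones. The integrands at scales $1$ and $\tau$ both equal $v^\circ+o_{\mathbb P}(1)$. This proves the second part of (11).

Next, $q_*-\|G\|^2=2\min_j\Lambda_j^1$ is bounded in probability. So $m\xi^2=(\|G\|^2-m)^2/m+o_{\mathbb P}(1)$, and both squares are bounded in $L^2$. The variable $(\|G\|^2-m)^2/m$ has mean $2$ and is independent of $v^\circ$. This proves the first part of (11).

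By rescaling, $mR(\widehat p,\tau)=2V(\theta,\tau)+o(1)$ uniformly in $\theta$ and $\tau$.

*Step 2: the minimax bound.* Under the scale law $F$ we have $p^F(x)=\mathbb E[p^\tau(x)\mid x]$. Hence every rule satisfies

$$
\int R(a,\tau)\,dF(\tau)=R(a,F)+\int R(p^F,\tau)\,dF(\tau).\tag{12}
$$

In particular $\sup_FR(a,F)=\sup_\tau R(a,\tau)$, and Step 1 gives the first assertion.

Fix $\varepsilon>0$. By (11), there is $\delta\in(0,1]$ such that, for large $m$ and all $\theta$,

$$
|V(\theta,\tau)-V(\theta,\tau_0)|\le\varepsilon\qquad\text{whenever }|\log(\tau/\tau_0)|\le\delta.
$$

Let $F_0$ be the law of $\tau_0e^{\delta W}$, where $W$ has a fixed density with finite Fisher information, supported in $[-1,1]$. The corresponding radial law has the independent summand $m\delta W/2$. Proposition 1 therefore gives $R(\widehat p,F_0)\le4\mathcal E\le C/(m\delta)^2$.

Apply (12) to $a$ and to $\widehat p$. For large $m$, uniformly in $a$, $\theta$ and $\tau_0$,

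$$
\int R(a,\tau)\,dF_0\ge\int R(\widehat p,\tau)\,dF_0-R(\widehat p,F_0)\ge\frac{2V(\theta,\tau_0)-3\varepsilon}m.\tag{13}
$$

Taking the supremum over $\tau_0$ gives the matching lower bound. ∎

### A.5 Lemmas for Proposition 4

Define

$$
d_\tau(\theta,\theta')^2=\sum_k\Big\|\sqrt{\pi_kN_k^\tau}-\sqrt{\pi_k'N_k'^{\,\tau}}\Big\|_2^2.
$$

Then $d=d_\tau(\theta,\theta')$ is the Hellinger distance between the two laws of $(Z,x)$. Passing to marginals and using the triangle inequality, we get

$$
H(f_\tau,f_\tau')\le d,\qquad\|\sqrt\pi-\sqrt{\pi'}\|\le d,\qquad\int\big\|\sqrt{p^\tau}-\sqrt{p'^{\,\tau}}\big\|^2f_\tau\le4d^2.\tag{14}
$$

The first lemma shows that the F-EM likelihood ratio behaves like a true likelihood ratio at every scale. Averaging the ratio with $1$ is a standard device; see van de Geer (2000).

**Lemma 1.** *Let $\rho=\sum_k\pi_k'e^{-t_k'}\big/\sum_k\pi_ke^{-t_k}$ and $\bar\rho=(1+\rho)/2$. For every $\tau>0$,*

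$$
\int\bar\rho^{1/4}f_\tau\le1-\frac{H^2(f_\tau,f_\tau')}{64}+C\left(\frac{d_\tau(\theta,\theta')}{\sqrt m}+\frac1m\right).
$$

*Proof.* Take $\tau=1$, and let $h$ be the Gaussian radial law. Under $N_k$, for each integer $l$,

$$
\mathbb P\big(l\le t_k<l+1,\ t_k-t_j'>s\big)\le e^{1-s}\sup_{[l,l+1]}h.
$$

Indeed, on this event the density is at most $\omega^{-1}e^{-l}\sup_{[l,l+1]}h$, and the event has volume at most $\omega e^{l+1-s}$. The suprema sum to at most $1+\int|h'|\le1+\sqrt{J(h)}\le2$. So $\mathbb P(t_k-t_j'>s)\le2e^{1-s}$ under $N_k$. Since $\rho\le\gamma^{-1}\max_je^{t_k-t_j'}$ for every $k$, we obtain $\int\bar\rho^{1/2}f\le C$. This proves the lemma for bounded $m$, so assume that $m$ is large.

Use the notation of Appendix A.3, with $q_*$ computed from $\theta$ and expectations taken under $f$. Put

$$
r=\frac{f'}f,\qquad y_j'=\frac{q_j'-q_*}2,\qquad\bar y'=\sum_jp_j'y_j',\qquad Y=\max\big(0,-\min_jy_j'\big).
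$$

As $e^{-y_j'}\le N_j'/f$, Markov's inequality gives $\mathbb P(Y>s)\le Ke^{-s}$. The event $\mathcal G=\{|\xi|\le m^{-1/4},\,Y\le m^{1/4}\}$ thus has probability at least $1-C/m^2$. By Cauchy–Schwarz, its complement contributes at most $C/m$ to $\mathbb E\bar\rho^{1/4}$.

We have $\sum_j\pi_j'e^{-y_j'}=rA$ and $r|\bar y'|\le C(1+Y)(1+r)$. On $\mathcal G$, (9) and (10) give

$$
\rho=\frac{\sum_j\pi_j'w(y_j')}{\sum_k\pi_kw(y_k)}=r+\xi r(\bar y'-\bar y)+O\big(\eta(1+Y^2)(1+r)\big).
$$

With $\bar r=(1+r)/2$ and $B=\frac r{1+r}|\bar y'-\bar y|$, it follows that

$$
\bar\rho^{1/4}\le\bar r^{1/4}\big(1+|\xi|B+C\eta(1+Y^2)\big)\qquad\text{on }\mathcal G.\tag{15}
$$

The identities $y_k=-\log A-\log(p_k/\pi_k)$ and $y_k'=-\log(rA)-\log(p_k'/\pi_k')$ yield

$$
\bar y'-\bar y=-\log r+\sum_kp_k\log\frac{p_k}{\pi_k}-\sum_kp_k'\log\frac{p_k'}{\pi_k'}.
$$

For weights at least $\gamma$, the sum $\sum_kp_k\log(p_k/\pi_k)$ is Lipschitz in $(\sqrt p,\sqrt\pi)$. Also $\frac r{1+r}|\log r|\le2|\sqrt r-1|$. Thus (14) gives $\|B\|_2\le Cd$.

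Since $\|\bar r^{1/4}\|_4=1$, Hölder's inequality bounds the expectation of the right side of (15) by $\mathbb E\bar r^{1/4}+C(d/\sqrt m+1/m)$. Finally, $\bar f=(f+f')/2$ satisfies $|\sqrt{\bar f}-\sqrt f|\ge\frac14|\sqrt{f'}-\sqrt f|$. Therefore

$$
\mathbb E\bar r^{1/4}\le\big(1-\tfrac12H^2(f,\bar f)\big)^{1/2}\le1-\tfrac1{64}H^2(f,f').\qquad∎
$$

We next bound $d_\tau$ by the Hellinger distance between the mixtures. Linear bounds of this kind are known in fixed dimension (Ho and Nguyen, 2016). Dimension-free bounds with a polynomial loss follow from the work of Liu and Moitra (2020) and Bakshi et al. (2020). We need a bound that is both linear and dimension-free. We obtain it by restricting to a random ellipse, using the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma 2.** *Fix $l\ge0$. Let $P_0,\dots,P_l$ and $\Lambda_1,\dots,\Lambda_l$ be sequences of quadratics bounded in $L^2$, with $\liminf\operatorname{Var}\Lambda_j>0$ for each $j$. If $P_0+\sum_{j=1}^lP_je^{-\Lambda_j}\to0$ in probability under $\varphi$, then $\|P_0\|_2\to0$.*

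*Proof.* Let $G,G'$ be independent standard Gaussian vectors. For each $\vartheta$, the vector $G\cos\vartheta+G'\sin\vartheta$ is standard Gaussian. Evaluating the quadratics at this vector gives random trigonometric polynomials in $\vartheta$ of degree at most two. By Parseval's identity, their coefficients are bounded in $L^2$.

Every subsequence therefore has a further subsequence along which they converge jointly in law. Call the limits $P_j^\infty$ and $\Lambda_j^\infty$. The integral $\int_0^{2\pi}\min(1,|P_0+\sum_jP_je^{-\Lambda_j}|)\,d\vartheta$ is a bounded continuous function of the coefficients, and its mean tends to zero. Hence, almost surely,

$$
P_0^\infty+\sum_{j=1}^lP_j^\infty e^{-\Lambda_j^\infty}\equiv0.\tag{16}
$$

The quadratic $\Lambda_j(G)-\Lambda_j(G')$ has squared norm $2\operatorname{Var}\Lambda_j$. By (6), its limit law has no atom at zero. So each $\Lambda_j^\infty$ is almost surely nonconstant.

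In the variable $z=e^{i\vartheta}$, trigonometric polynomials are Laurent polynomials, and (16) extends to $\mathbb C\setminus\{0\}$. Exponentials of Laurent polynomials $T_j$ with pairwise nonconstant differences are linearly independent over the rational functions. To see this classical fact, take a shortest nontrivial relation $\sum_jR_je^{T_j}=0$, divide it by its first term, and differentiate. The new relation is shorter, hence trivial. Thus $(R_2/R_1)e^{T_2-T_1}$ is constant. This is impossible, because $e^{T_2-T_1}$ has an essential singularity at $0$ or $\infty$.

Group the terms of (16) whose exponents differ by constants. The term $P_0^\infty$ is alone in its group, so it vanishes. Thus $P_0(G)\to0$ in probability, and in $L^2$ by (6). ∎

**Lemma 3.** *If $\theta$ is separated at scale $\tau$, then $\min_\sigma d_\tau(\theta,\sigma\theta')\le C\,H(f_\tau,f_\tau')$.*

*Proof.* Drop $\tau$ from the notation. If the claim fails, there is a sequence with $H(f,f')/d\to0$, where the labels are chosen to minimize $d>0$. Then $\|f-f'\|_1=o(d)$. We pass to subsequences freely.

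*Step 1: $d\to0$.* Fix $k$ and change coordinates so that $N_k=\varphi$. Each of the $2K$ components is remote, or near with $\operatorname{Var}\Lambda\to0$, or near with $\liminf\operatorname{Var}\Lambda>0$.

By separation, $N_k$ is the only component of $f$ of the second kind. Let $I_k$ index the components of $f'$ of that kind. Since $(f-f')/\varphi\to0$ in $L^1(\varphi)$, Lemma 2 with constant $P_j$ gives

$$
\pi_k-\sum_{j\in I_k}\pi_j'\to0.
$$

So $I_k$ is nonempty. For $j\in I_k$ we have $H(N_j',N_k)\to0$, so $I_1,\dots,I_K$ are disjoint by separation. They are therefore singletons, and $d\to0$.

*Step 2: linearization.* Put $a_j=\pi_jN_j$ and $a_j'=\pi_j'N_j'$. Choose $k$ with $\|\sqrt{a_k'}-\sqrt{a_k}\|_2\ge d/\sqrt K$, and again let $N_k=\varphi$. The functions $u_j=(\sqrt{a_j'}-\sqrt{a_j})/(d\sqrt\varphi)$ have norm at most $1$ in $L^2(\varphi)$, and

$$
\frac{a_j'-a_j}{d\varphi}=2u_j\sqrt{a_j/\varphi}+d\,u_j^2.\tag{17}
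$$

If $N_j$ is remote, (17) tends to zero in probability. If $N_j$ is near, then $a_j/\varphi=\pi_je^{-\Lambda_j}$ with $\Lambda_j$ bounded in $L^2$. The quadratic

$$
P_j=\frac1d\log\frac{a_j'}{a_j}=\frac2d\log\Big(1+d\,u_j\sqrt{\varphi/a_j}\Big)=2u_j\sqrt{\varphi/a_j}+o_{\mathbb P}(1)
$$

is then bounded in probability, hence in $L^2$. In this case (17) equals $\pi_jP_je^{-\Lambda_j}+o_{\mathbb P}(1)$.

The sum of (17) over $j$ tends to zero in $L^1(\varphi)$. We have $\Lambda_k=0$, and separation gives $\liminf\operatorname{Var}\Lambda_j>0$ for the other near components. Lemma 2 yields $\|P_k\|_2\to0$. By (7),

$$
\|\sqrt{a_k'}-\sqrt{a_k}\|_2=\sqrt{\pi_k}\,\|e^{dP_k/2}-1\|_{L^2(\varphi)}=o(d),
$$

which contradicts the choice of $k$. ∎

### A.6 Proof of Proposition 4

Since $\mathcal L\le2$, we may assume that $n\ge m^2$.

*Step 1: one labeling for all scales.* Fix $\theta'\in\Theta$, labeled so as to minimize $d_{\bar\tau}(\theta,\theta')$. Put $d_i=d_{\tau_i}(\theta,\theta')$ and $H_i=H(f_{\tau_i},f_{\tau_i}')$. By (8), both $d_\tau$ and $H(N_j^\tau,N_k^\tau)$ are nonincreasing in $\tau$.

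Let $\tau_i\le\bar\tau$. Then $\theta$ is separated at $\tau_i$, and Lemma 3 gives $\sigma$ with $d_{\tau_i}(\theta,\sigma\theta')\le CH_i$. If $\sigma$ is the identity, then $d_i\le CH_i$. Otherwise,

$$
\gamma^{3/2}\le d_{\bar\tau}(\theta,\sigma\theta)\le d_{\bar\tau}(\theta,\sigma\theta')+d_{\bar\tau}(\theta,\theta')\le2d_{\bar\tau}(\theta,\sigma\theta')\le2CH_i.
$$

As $d_i\le\sqrt2$, we again have $d_i\le CH_i$, with a larger constant.

At least half of the indices have $\tau_i\le\bar\tau$, and they carry the largest values of $d_i$. Hence $\sum_id_i^2\le C\sum_iH_i^2$. Lemma 1, independence and Young's inequality now give a constant $c_1>0$ such that

$$
\mathbb E\prod_i\bar\rho(x_i)^{1/4}\le\exp\Big(-c_1\sum_id_i^2+Cn/m\Big).\tag{18}
$$

*Step 2: the loss at a fixed parameter.* Bounding the density of $x_i$ by its maximum, we get

$$
\mathbb P\big(q_k'(x_i)<q_0\big)\le\frac{(q_0/(2\tau_i))^{m/2}}{\Gamma(m/2+1)}\le n^{-2}.\tag{19}
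$$

Let $e_i=\|\sqrt{\widetilde p^{\,\theta'}(x_i)}-\sqrt{p^{\tau_i}(x_i)}\|^2\le2$. At scale $\tau_i$, Proposition 1 for $\theta'$ and the inequality $f\le2f'+2(\sqrt f-\sqrt{f'})^2$ give

$$
\int\big\|\sqrt{\widehat p\,'}-\sqrt{p'}\big\|^2f\le\frac{2\kappa}m+4d_i^2.
$$

Together with (14) and (19), this gives $\mathbb Ee_i\le C(d_i^2+1/m)$. For $0<\lambda\le1/2$ we have $\mathbb Ee^{\lambda e_i}\le\exp(2\lambda\mathbb Ee_i)$. So, for a small constant $\lambda>0$,

$$
\mathbb Ee^{\lambda n\mathcal L(\theta')}\le\exp\Big(c_1\sum_id_i^2+Cn/m\Big).
$$

Combining this with (18) by Cauchy–Schwarz,

$$
\mathbb Ee^{M(\theta')}\le e^{Cn/m},\qquad\text{where }M(\theta')=\frac{\lambda n}2\mathcal L(\theta')+\frac18\sum_i\log\bar\rho(x_i).\tag{20}
$$

*Step 3: uniformity in the parameter.* Let $\Omega$ be the event that $q_k(x_i)\ge q_0$ and $\|x_i\|\le L+Ln\sqrt m$ for all $i$ and $k$. By (19) at $\theta'=\theta$ and Markov's inequality, $\mathbb P(\Omega^c)\le(K+1)/n$.

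On $\Omega$, truncation leaves the likelihood at $\theta$ unchanged, and it can only lower the likelihood at $\theta'$. Since $\bar\rho\ge\sqrt\rho$, we obtain

$$
\frac{\lambda n}2\mathcal L(\theta')\le M(\theta')+\frac{\ell(\theta)-\ell(\theta')}{16}\qquad\text{on }\Omega.\tag{21}
$$

On $\Omega$, the quantities $\log\big(\pi_k'\max\{q_k'(x_i),q_0\}^{-m/2}\big)$ are $(nL)^C$-Lipschitz functions of $(\pi_k',\mu_k',\Sigma_k'^{-1})$ on $\Theta$. So there is a deterministic finite set $\Theta_0\subset\Theta$, with $\log|\Theta_0|\le Cm^2\log(nL)$, such that every $\theta'\in\Theta$ has a neighbor in $\Theta_0$ at which all these quantities differ by at most $1/n$. Passing to that neighbor changes $\ell$ and $n\mathcal L$ by $O(1)$.

By Jensen's inequality and (20),

$$
\mathbb E\max_{\theta'\in\Theta_0}M(\theta')_+\le\log\big(1+|\Theta_0|e^{Cn/m}\big)\le C\big(m^2\log(nL)+n/m\big).
$$

Apply (21) to the neighbor of $\widehat\theta$, use $\mathcal L\le2$ on $\Omega^c$, and take expectations. ∎

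### A.7 Proof of Proposition 5

Take equal weights, $\mu_1=0$, $\Sigma_1=I_m$ and $\mu_2=(1,0,\dots,0)^T$. We prove the two terms separately, using $\|a-p\|\le2\|\sqrt a-\sqrt p\|$.

*The term $1/m$.* Let $\Sigma_2=I_m$. For $\tau\le3$,

$$
H^2(N_1^\tau,N_2^\tau)=2\big(1-e^{-1/(8\tau)}\big)>1/16,
$$

so $\theta$ is separated. Also, $V(\theta,1)$ is a positive absolute constant. Draw the scales independently from the law $F_0$ in (13), with $\tau_0=1$ and $\varepsilon=V(\theta,1)/3$. They lie in $[1/3,3]$.

The order of $p_1^\tau(x)$ and $p_2^\tau(x)$ does not depend on $\tau$. Putting the two entries of each $a_i$ in that order gives an error no larger than that of any relabeling. Given the other observations, which are independent of $(\tau_i,x_i)$, the reordered $a_i$ is a generator-free rule applied to $x_i$. By (13), its mean squared error is at least $V(\theta,1)/m$ for large $m$.

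*The term $m^2/n$.* Let all scales equal $1$, and put $\delta^2=c_0m^2/n$ for a small absolute constant $c_0$. Take $\Sigma_2=e^{-M}$, where $M$ is symmetric, $\operatorname{tr}M=0$ and $\|M\|_F\le\delta$. These parameters belong to model (M).

By a volume argument, there are at least $2^{m(m+1)/2-1}$ such matrices at mutual Frobenius distance at least $\delta/2$. By convexity, the Kullback–Leibler divergence between any two of the resulting mixtures is at most $C\delta^2$.

Let $\Lambda_M=\log(N_1/N_2)$, so that $\Lambda_0(x)=\frac12-\mu_2^Tx$. For distinct $M,M'$ in the packing, with norms in $L^2(\varphi)$,

$$
\|\Lambda_M-\Lambda_0\|_2\le C\delta,\qquad\|\Lambda_M-\Lambda_{M'}\|_2^2\ge\tfrac12\|e^M-e^{M'}\|_F^2\ge c\delta^2.
$$

The first bound uses $\operatorname{tr}(e^M-I_m)=O(\delta^2)$. For small $c_0$, both $\Lambda_M$ and $\Lambda_{M'}$ lie in $[0,3]$ with $\varphi$-probability at least $0.4$. By (6), they differ by at least $c\delta$ with probability at least $0.9$. The label-free functions

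$$
b_M=\max(p_1,p_2)=\big(1+e^{-|\Lambda_M|}\big)^{-1}
$$

are therefore $c\delta$-separated in $L^2(\varphi)$.

For each $i$, regard $\max(a_{i1},a_{i2})$ as a function of $x_i$. It is an estimator of $b_M$ built from the other $n-1$ observations. The divergences between their joint laws are at most $Cc_0m^2$, a small fraction of the logarithm of the number of hypotheses. By Fano's inequality (Tsybakov, 2009, Chapter 2), the expected squared $L^2(\varphi)$ error, averaged over the packing, is at least $c\delta^2$. Since $x_i$ has density at least $\varphi/2$, averaging over $i$ gives $\sup\mathbb E\mathcal L(a)\ge c\,m^2/n$. ∎

## References

- A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari and S. S. Vempala (2020). Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.
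- P. Coretto and C. Hennig (2023). Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. arXiv:2311.06108.
- N. El Karoui and H. Kösters (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.
- L. Feng and D. Zhuang (2026). Semiparametric elliptical mixture clustering for high-dimensional data. arXiv:2605.08995.
- N. Ho and X. Nguyen (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electronic Journal of Statistics* 10, 271–307.
- P. Houdouin, M. Jonckheere and F. Pascal (2023). FEMDA: a unified framework for discriminant analysis. arXiv:2311.07518.
- P. Houdouin, F. Pascal, M. Jonckheere and A. Wang (2022). Robust classification with flexible discriminant analysis in heterogeneous data. arXiv:2201.02967.
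- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- A. Liu and A. Moitra (2020). Settling the robust learnability of mixtures of Gaussians. arXiv:2011.03622.
- E. Ollila and D. E. Tyler (2012). Distribution-free detection under complex elliptically symmetric clutter distribution. *IEEE Sensor Array and Multichannel Signal Processing Workshop*, 413–416.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.
- V. Roizman, M. Jonckheere and F. Pascal (2019). A flexible EM-like clustering algorithm for noisy data. arXiv:1907.01660.
- J.-C. Teng, S.-H. Fan, C.-T. Chiang, M.-Y. Huang and A. Lim (2026). Unsupervised learning under a general semiparametric clusterwise elliptical distribution: efficient estimation, optimal clustering, and consistent cluster selection. arXiv:2604.07917.
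- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- D. E. Tyler (1987). A distribution-free $M$-estimator of multivariate scatter. *Annals of Statistics* 15, 234–251.
- S. van de Geer (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
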